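# Rank ceilings and global convergence of stochastic gradient descent for linear neural networks with power weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguegnang, Bah, Rauhut and Terstiege stabilize stochastic gradient descent (SGD) for linear networks of depth $N$ with the penalty $\lambda(\frac12|w|^2)^\beta$, $\beta\ge N$. We ask what a network can learn under this penalty, and find two effects for $N\ge3$. First, at $\beta=N$ the rank of every second-order critical point obeys an explicit ceiling that depends on neither the labels nor the widths. The ceiling is sharp, and no other exponent has one. Second, for every $\beta>N/2$ and full-rank input-output covariance, the degenerate saddle at the origin attracts only a null set under gradient flow. Hence, for $\beta=N$ and $\lambda$ above a sharp threshold, SGD with harmonic step sizes converges almost surely to a global minimizer from almost every initialization, at any depth and for any widths. This minimizer has rank one. The threshold lies below every $\lambda$ that those authors admit at $\beta=N$.

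## 1. Introduction

A regularizer that is added to make an algorithm converge also changes what the algorithm converges to. Deep linear networks are simple enough for both effects to be studied exactly, while keeping a non-convex loss with degenerate saddle points.

Without regularization, gradient flow converges to a critical point [4, 8]. Chitour, Liao and Couillet [8] conjectured that the limit is almost always a global minimizer, and proved this for two layers. The obstacle at larger depth is the presence of non-strict saddles. Jacot et al. [10] analyze the escape from the saddle at the origin, with their strongest conclusions at depths two and three. Achour, Hryniewicz and Westdickenberg [2] prove avoidance of certain non-strict saddles under an additional tameness hypothesis.

With ordinary weight decay, global convergence fails for $N\ge3$. The origin is a local minimizer [16], and local minimizers of different ranks coexist [15]. Chen, Jiang and Wang [6] classify all critical points for orthogonal inputs.

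Nguegnang, Bah, Rauhut and Terstiege [13] raise the weight decay term to a power $\beta\ge N$. They show that SGD then stays bounded and approaches the critical set. They do not determine which critical points are reached, and the results on weight decay do not settle this. It is known that the origin changes type when the degree of the penalty passes the depth [17]. It is also known that the two-layer case $\beta=N=2$, a squared nuclear norm, arises from dropout [5].

Our contributions are as follows.

- We prove a **sharp ceiling on the rank** for $\beta=N\ge3$. It holds for arbitrary inputs, labels and widths.
- We prove that **collapse to the origin has measure zero** for all depths and all $\beta>N/2$, provided $YX^T$ has full rank. The proof estimates phase-space volume.
- We deduce **almost sure convergence of SGD to a global minimizer** above a sharp threshold for $\lambda$, and identify the limit in closed form.

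Using second-order conditions to bound the support of a solution goes back to Chen, Xu and Ye [7] for $\ell_p$ penalties, where the bounds depend on the labels. Pathwise avoidance of *strict* saddles is studied in [12, 14]. We include a short proof of the version we need and claim no novelty for it.

## 2. Problem statement and results summary

### 2.1. Problem statement

Let $N\ge3$ and $W_j\in\mathbb R^{d_j\times d_{j-1}}$. We regard $w=(W_1,\dots,W_N)$ as a point of $\mathbb R^n$ with Euclidean norm $|w|$. We put $W=W_N\cdots W_1$ and call $\operatorname{rank}W$ the rank of $w$. For data $X\in\mathbb R^{d_0\times m}$, $Y\in\mathbb R^{d_N\times m}$ and $\lambda>0$, the objective of [13] is
$$f=L+R,\qquad L(w)=\frac1{2m}\|Y-WX\|_F^2,\qquad R(w)=\lambda\rho^\beta,\qquad \rho=\tfrac12|w|^2 .$$
Unless stated otherwise, $\beta>N/2$, so that $f$ is $C^3$. Put
$$A=\tfrac1mXX^T,\qquad B=\tfrac1mYX^T .$$
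Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $A$, padded with zeros. We say that $B$ has *full rank* if $\operatorname{rank}B=\min(d_0,d_N)$. This holds for almost every $Y$ when $X$ has full row rank.

For a batch $S\subset[m]$ of size $T$, let $f_S=\frac1{2T}\|Y_S-WX_S\|_F^2+R$. SGD is the recursion
$$w_{k+1}=w_k-\eta_k\nabla f_{S_k}(w_k),$$
with independent uniformly distributed batches $S_k$. The gradient flow of $f$ is denoted by $\varphi_t$. A critical point is *second-order critical* if its Hessian is positive semidefinite, and a *strict saddle* otherwise.

### 2.2. Results summary

Theorem 5 gives the rank ceiling, and Proposition 6 treats the other exponents. Theorem 7 concerns the origin. Theorem 8 transfers these results to SGD, and Corollary 9 gives global convergence.

## 3. Preliminaries

### 3.1. Key ingredients

We use three facts about a polynomial $P$.

- If $0$ is its only critical value, then on each ball $|P|\le C|P|^{\theta}|\nabla P|$ for some $\theta\in(0,1)$. This is Łojasiewicz's inequality [11].
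- Its bounded gradient trajectories converge [11].
- Its local minimizers are Lyapunov stable for its gradient flow [1].

We also need the following special case of the main theorem of Dereich and Kassing [9].

**Theorem 1.** *Let $P$ be a polynomial and $w_{k+1}=w_k-\eta_k(\nabla P(w_k)+\zeta_k)$, where the $\zeta_k$ are uniformly bounded martingale differences. Let $\eta_k=c(k+1)^{-\gamma}$ with $2/3<\gamma\le1$. On the event that $(w_k)$ is bounded, it converges almost surely to a critical point.*

The next lemma is a quantitative form of the classical invariant cone argument. It is proved in the appendix.

**Lemma 2.** *Let $\mathcal O$ be a ball with centre $z$ and radius $\varrho$. Suppose that $\lambda_{\min}(\nabla^2f(z))\le-\omega<0$, and that $\|\nabla^2f-\nabla^2f(z)\|\le\omega/(8n)$ on $\mathcal O$. Then the points whose trajectory stays in $\mathcal O$ during $[0,s]$ form a set of volume at most $C_n\varrho^ne^{-\omega s/(2n)}$.*

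### 3.2. Our setting

Write $L=L(0)-h+q$, where
$$h=\langle B,W\rangle,\qquad q=\tfrac12\operatorname{tr}(WAW^T).$$
Put $e=f-f(0)$ and $\mu=\lambda\beta\rho^{\beta-1}$. Then $\nabla R=\mu w$ and $\Delta R=(n+2\beta-2)\mu$. By homogeneity,
$$\langle w,\nabla f\rangle=Ne+Nq+(2\beta-N)R.\tag{1}$$
With $W_{>j}=W_N\cdots W_{j+1}$ and $W_{<j}=W_{j-1}\cdots W_1$, we have
$$\nabla_{W_j}L=W_{>j}^T\,G\,W_{<j}^T,\qquad G=WA-B .$$
We abbreviate $p=2/N$ and $\kappa=2\lambda(N/2)^N$.

**Definition 3.** Let $\mathbb B$ be a closed ball centred at $0$. Deterministic step sizes $\eta_k>0$ are *admissible for $\mathbb B$* if $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$, and every map $w\mapsto w-\eta_k\nabla f_S(w)$ sends $\mathbb B$ into itself.

The deterministic step sizes of [13, Theorem 13] are admissible, by the proof of [13, Proposition 11], once $|w_0|$ is replaced there by a fixed radius. Admissible step sizes also exist for every $\lambda>0$.

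**Lemma 4.** *Every sufficiently large ball is invariant under all SGD steps of sufficiently small size.*

*Proof.* We have
$$\langle w,\nabla f_S\rangle=\tfrac NT\langle WX_S-Y_S,WX_S\rangle+2\beta R\ge2\beta R-\tfrac N{4T}\|Y_S\|_F^2 .$$
For large $\varrho$ this is at least $1$ whenever $|w|\ge\varrho/2$. Let $M$ bound all $|\nabla f_S|$ on the ball of radius $\varrho$. A step of size at most $\min\{2/M^2,\varrho/(2M)\}$ does not increase the norm if $|w|\ge\varrho/2$, and has length at most $\varrho/2$ otherwise. ∎

## 4. Theoretical results

### 4.1. The rank ceiling

**Theorem 5.** *Let $\beta=N$. If $f$ has a second-order critical point of rank $r\ge2$, then*
$$(N-2)\Big(\frac N2\Big)^{N-1}\lambda\,r^N\le a_1+\dots+a_r.\tag{2}$$
*Conversely, let $A=aI$ with $a>0$. There are labels, with $B$ of full rank, for which $f$ has a local minimizer of every rank $1\le r\le\min_jd_j$ that satisfies (2) strictly.*

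The labels and the widths do not appear in (2). For whitened inputs, (2) reads
$$r\le\frac2N\Big(\frac a{(N-2)\lambda}\Big)^{1/(N-1)} .$$

The next result shows that $\beta=N$ is the only exponent with such a ceiling. It also shows that for $\beta>N$ it is the *large* labels that force rank one.

**Proposition 6.**

1. *Let $\beta\ge1$, $\beta\ne N$, and $A=aI$ with $a>0$. For every $\lambda>0$ and $1\le r\le\min_jd_j$, some labels give a local minimizer of rank $r$.*
2. *Let $\beta>N$, let $B\neq0$, and let $b$ be the smallest non-zero singular value of $B$. Every second-order critical point has rank at most one if*
$$\frac{N-2}N\,\lambda\beta\Big(\frac N2\Big)^{\beta-1}\Big(\frac{(N-2)\,b}{(2N-2)\,a_1}\Big)^{2(\beta-N)/N}>a_1 .$$

### 4.2. Avoidance of the origin and convergence of SGD

The Hessian of $f$ vanishes at the origin. For $N\ge4$, the leading Taylor term $-h$ has non-zero critical points at which its own Hessian also vanishes: set three layers to zero. Rescaling therefore does not reduce the problem to strict saddles.

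**Theorem 7.** *Let $\beta>N/2$ and let $B$ have full rank. Then $\{w:\varphi_t(w)\to0\}$ has Lebesgue measure zero.*

The exponent is sharp. For $\beta<N/2$ the origin is a strict local minimizer, because $|h|\le C|w|^N=o(R)$.

**Theorem 8.** *Let $\beta>N/2$ be an integer, and let the step sizes be admissible for $\mathbb B$. The following hold for almost every $w_0\in\mathbb B$.*

1. *Almost surely, $(w_k)$ does not converge to a strict saddle. If $\eta_k=c(k+1)^{-\gamma}$ with $2/3<\gamma\le1$, it converges almost surely to a second-order critical point. For $\beta=N$, the rank of the limit is then at most one or satisfies (2).*
2. *If $B$ has full rank and $\eta_k=c/(k+1)$, the limit is almost surely non-zero.*
3. *If $B$ has full rank, then $\mathbb P(w_k\to0)\le C\sum_k\eta_k^2$, where $C$ depends on $w_0$ but not on the step sizes.*

**Corollary 9.** *Let $\beta=N$, let $B$ have full rank, and suppose that*
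$$\lambda>\lambda_*:=\frac{a_1+a_2}{2(N-2)N^{N-1}} .$$
*Then gradient flow converges to a global minimizer of $f$ from almost every initial point. So does SGD with admissible step sizes $c/(k+1)$, almost surely and from almost every $w_0\in\mathbb B$. The limiting product is*
$$W=[BK^{-1}]_1K^{-1},\qquad K=(A+\kappa I)^{1/2},$$
*where $[\,\cdot\,]_1$ denotes a best rank-one approximation in the Frobenius norm.*

*The threshold is sharp. Let $A=aI$ with $a>0$, and let all $d_j\ge2$. For $\lambda$ slightly below $\lambda_*$, there are labels with $B$ of full rank for which gradient flow misses the global minimum from an open set.*

Three cases are not covered: rank-deficient $B$ in Theorem 7, almost sure avoidance of the origin for schedules other than the harmonic one, and the adaptive step sizes of [13].

### 4.3. Discussion about the constants

Let $P_T=\max_S\|X_S\|^2/T$. Since $A$ is the average of the matrices $X_SX_S^T/T$, we have $P_T\ge a_1$. For $\beta=N$, the hypothesis of [13] is $\lambda>2^{N-1}P_T/\sqrt N$, which implies $\lambda>\lambda_*$. So throughout that range every non-zero local minimizer is global and has rank one.

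A better constant in that hypothesis would not change this. The boundedness proof of [13] makes $|\nabla R|$ dominate every batch gradient at infinity. Take a balanced rank-one network whose input direction is a top eigenvector of the worst batch. There the top-degree part of the batch loss has gradient $(P_T/\kappa)\nabla R$, so domination requires $\kappa\ge P_T$. By (2), rank two requires
$$\kappa\le\tfrac N{N-2}2^{1-N}a_1\le\tfrac34P_T .$$

The ceiling is restrictive for small $\lambda$ too. If the inputs have norm at most one, the right side of (2) is at most $1$. With $\beta=N=5$ and $\lambda=10^{-5}$, no local minimizer then has rank above $3$, whatever the labels and the widths.

## 5. Proofs

### 5.1. Proof of Theorem 5 and Proposition 6

Let $w\ne0$ be critical. Since $(\nabla_{W_j}L)W_j^T=W_{j+1}^T\nabla_{W_{j+1}}L$ and $\mu>0$, the layers are balanced in the sense of [3]:
$$W_jW_j^T=W_{j+1}^TW_{j+1}.$$
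Start from a compact singular value decomposition of $W_1$ and propagate it through these identities. This gives
$$W_j=U_j\operatorname{diag}(\sigma_1^{1/N},\dots,\sigma_r^{1/N})\,U_{j-1}^T,\qquad\sigma_1\ge\dots\ge\sigma_r>0,$$
where each $U_j$ has $r$ orthonormal columns. In particular $r\ge1$ is the rank of $w$. Let $v_i$ be the columns of $U_0$ and put $\alpha_i=v_i^TAv_i$.

Now vary $\sigma$ with the $U_j$ fixed. Then $L$ is an affine function of $\sigma$ plus $\frac12\sum\alpha_i\sigma_i^2$, and $\rho=\frac N2\sum\sigma_i^p$. The Hessian of $f$ in the variables $\sigma$ is the form
$$\mathcal H(z)=\sum_i\alpha_iz_i^2-(1-p)\mu\sum_i\sigma_i^{p-2}z_i^2+\frac{(\beta-1)\mu}\rho\Big(\sum_i\sigma_i^{p-1}z_i\Big)^2.\tag{3}$$
At a second-order critical point, $\mathcal H\ge0$.

**The bound (2).** Let $\beta=N$. Put $u_i=\sigma_i^p$ and $\Sigma=\sum u_i$, so that $\mu=\kappa\Sigma^{N-1}$. Fix $i\ne j$ and write $u_i=\bar u(1-\xi)$ and $u_j=\bar u(1+\xi)$, where we may assume $0\le\xi<1$.

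Take $z_i=1$, $z_j=-1$ and all other entries zero in (3). Since $\rho\ge N\bar u$, we obtain
$$\alpha_i+\alpha_j\ge\frac{N-2}N\,\mu\,\bar u^{1-N}\psi(\xi),$$
where
$$\psi(\xi)=(1-\xi)^{1-N}+(1+\xi)^{1-N}-\frac{N-1}{N-2}\Big((1-\xi)^{1-N/2}-(1+\xi)^{1-N/2}\Big)^2 .$$
We have $\psi(0)=2$, and differentiation gives
$$\psi'(\xi)=(N-1)\,\xi\,\Big((1-\xi)^{-N/2}+(1+\xi)^{-N/2}\Big)^2\ge0 .$$
Therefore every pair $i\ne j$ satisfies
$$\Big(\frac{\alpha_i+\alpha_j}2\Big)^{1/N}\Big(\frac{u_i+u_j}{2\Sigma}\Big)^{1-1/N}\ge\Big(\frac{N-2}N\kappa\Big)^{1/N}.$$
The function $(x,y)\mapsto x^{1/N}y^{1-1/N}$ is concave. Averaging over all pairs thus gives $r^{-N}\sum\alpha_i\ge\frac{N-2}N\kappa$. Ky Fan's inequality $\sum\alpha_i\le a_1+\dots+a_r$ yields (2).

**The converse and Proposition 6(1).** Let $A=aI$. Let $B$ be $b>0$ times the rectangular identity matrix, which is realized by $Y=BX/a$. Hölder's inequality for Schatten norms and the AM–GM inequality give $\rho\ge\frac N2\sum\sigma_i(W)^p$ for every $w$. Also $\langle B,W\rangle\le b\sum\sigma_i(W)$. Hence
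$$e(w)\ge\Phi(\sigma(W)),\qquad\Phi(\sigma)=\sum_i\Big(\frac a2\sigma_i^2-b\sigma_i\Big)+\lambda\Big(\frac N2\sum_i\sigma_i^p\Big)^\beta .$$
Equality holds at the network $W_j=s^{1/N}\operatorname{diag}(I_r,0)$, whose singular values are $\sigma^*=(s,\dots,s,0,\dots,0)$. So it suffices to make $\sigma^*$ a local minimizer of $\Phi$ on the non-negative orthant.

Switching on a zero coordinate increases $\Phi$ near $\sigma^*$, because $p<1$. In the first $r$ coordinates, $\sigma^*$ is critical if $b=as+\mu s^{p-1}$. By (3), the Hessian in these coordinates is positive definite if
$$(1-p)\mu s^{p-2}=(1-p)\lambda\beta(Nr/2)^{\beta-1}s^{2(\beta-N)/N}<a .$$
For $\beta\ne N$ this can be arranged by the choice of $s$. For $\beta=N$ it is the strict form of (2). In that case one value of $b$ serves all such $r$, with $s=b/(a+\kappa r^{N-1})$, and
$$\Phi(\sigma^*)=-\frac{b^2r}{2(a+\kappa r^{N-1})}.\tag{4}$$

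**Proposition 6(2).** Suppose a second-order critical point has rank $r\ge2$. Take $z=(\sigma_1^{1-p},-\sigma_2^{1-p},0,\dots)$ in (3). The last term vanishes, and $\sigma_2\le\sigma_1$ gives
$$(1-p)\mu\le a_1\sigma_1^{2-p}.\tag{5}$$
Let $u$ be the first column of $U_N$. The equation $\nabla_{W_N}f=0$ reads $W_N(W_{<N}AW_{<N}^T+\mu I)=BW_{<N}^T$. So $u$ lies in the range of $B$, and $|B^Tu|\ge b$.

The equation $\nabla_{W_1}f=0$ gives $B^Tu=\sigma_1Av_1+\mu\sigma_1^{p-1}v_1$. With (5), this yields $b\le\frac{2N-2}{N-2}a_1\sigma_1$. On the other hand, $\mu\ge\lambda\beta(\frac N2\sigma_1^p)^{\beta-1}$. Inserting both bounds in (5) contradicts the hypothesis. ∎

### 5.2. Proof of Theorem 7

The plan is to show that the flow loses no more volume than the regularizer alone would remove, and that this leaves no room for a basin of positive measure.

We assume $\operatorname{rank}B=d_N$. If $\operatorname{rank}B=d_0$, exchange the roles of the first and last layers and write $G=-QB$ with $Q=I-WAB^+$ below.

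Choose a small $\delta>0$. For $|w|\le\delta$ we have
$$G=-BQ,\qquad Q=I-B^+WA,\qquad\|Q-I\|\le\tfrac12 .$$
Let $\mathcal A=\{w:|w|\le\delta,\ \varphi_t(w)\to0\}$. Each $\varphi_t$ is a diffeomorphism onto its image, so it suffices to show that $\mathcal A$ is null. We write $w(t)$ for a trajectory starting in $\mathcal A$, and
$$\varepsilon_t=t^{-1/(2\beta-2)} .$$
The positive constants $c,C$ are uniform over $\mathcal A$ and may change from line to line.

**Step 1: decay rates.** Along $w(t)$, the function $e$ decreases to $0$. By (1),
$$\dot\rho\le-Ne-(2\beta-N)\lambda\rho^\beta .$$
Thus $|w(t)|$ decreases, $|w(t)|\le C\varepsilon_t$, and $\mu\le C/t$. Moreover
$$N\,\frac t2\,e(t)\le N\int_{t/2}^te\le\rho(t/2),$$
so $e(t)\le C\varepsilon_t^2/t=C\varepsilon_t^{2\beta}$. Put $\nu=\min(N,2\beta-N)>0$. Using $h=q+R-e$ and the Cauchy–Schwarz inequality, we get for $t\ge1$
$$|h|+q\le C\varepsilon_t^{N+\nu},\qquad\int_t^{2t}|\dot w|\le\sqrt{t\,e(t)}\le C\varepsilon_t.\tag{6}$$

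**Step 2: the contraction due to $R$.** We claim that
$$\int_0^t\mu\le\frac{\log t}{2\beta-2}+C\qquad(t\ge1).\tag{7}$$
Put $\tilde w=(W_1Q^T,W_2,\dots,W_N)$. Then
$$\langle w,\nabla L\rangle=-Nh(\tilde w),\qquad h(\tilde w)=h(w)-2q(w).$$
Also $\nabla_{W_j}h(\tilde w)=-\nabla_{W_j}L(w)$ for $j\ge2$, and $\nabla_{W_1}h(\tilde w)=-\nabla_{W_1}L(w)Q^{-1}$. Hence $|\nabla h(\tilde w)|\le2|\nabla L(w)|$.

The polynomial $h$ is homogeneous, so its only critical value is $0$. Apply Łojasiewicz's inequality at the bounded points $\tilde w(t)/\varepsilon_t$, where $|h|\le C\varepsilon_t^\nu$ by (6). This gives
$$|\langle w,\nabla L\rangle|\le C\varepsilon_t^{1+\nu\theta}|\nabla L| .$$
Since $|\nabla L|\le|\dot w|+\mu|w|$, it follows from (6) that
$$\int_t^{2t}|\langle w,\nabla L\rangle|\le C\varepsilon_t^{2+\nu\theta}.\tag{8}$$

Now $\dot\rho=-2\beta\lambda\rho^\beta-\langle w,\nabla L\rangle$. Without the last term, this equation has the solution $\bar\rho=(2\beta\lambda(\beta-1)t)^{-1/(\beta-1)}$, a constant multiple of $\varepsilon_t^2$. By convexity of $\rho\mapsto\rho^\beta$,
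$$\frac d{dt}(\rho-\bar\rho)\le-\frac\beta{(\beta-1)t}(\rho-\bar\rho)+|\langle w,\nabla L\rangle| .$$
Multiply by $t^{\beta/(\beta-1)}=t/\varepsilon_t^2$, integrate from $1$, and use (8) on dyadic intervals. We obtain $\rho\le\bar\rho\,(1+Ct^{-c})$. Thus $\mu\le(1+Ct^{-c})/((2\beta-2)t)$, which proves (7).

**Step 3: contraction due to $L$ requires negative curvature.** Split $\nabla^2L=\Gamma+H$, where for $V=(V_1,\dots,V_N)$,
$$\Gamma[V,V]=\Big\|\sum_jW_{>j}V_jW_{<j}A^{1/2}\Big\|_F^2,\qquad H[V,V]=\langle G,D^2W[V,V]\rangle .$$
Since $W$ is multilinear, $\operatorname{tr}H=0$. Put $\ell(w)=\|H(w)\|$. This function is Lipschitz on the unit ball, and $\ell(0)=0$.

**Lemma 10.** *If $\delta$ is small and $|w|\le\delta$, then*
$$0\le\Delta L\le C|w|^2\ell^2,\qquad\lambda_{\min}(\nabla^2f)\le-\frac\ell{2n}+C\mu .$$

*Proof.* For $j\ge2$, the block of $H$ coupling layers $1$ and $j$ is
$$(V_1,V_j)\mapsto\langle G,\,W_{>j}V_jW_{j-1}\cdots W_2V_1\rangle .$$
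Test it with rank-one matrices. Since $|G^Tu|\ge c|u|$ for all $u$, we get
$$\ell\ge\|G^TW_{>j}\|\,\|W_{j-1}\cdots W_2\|\ge c\,\|W_{>j}\|\,\|W_{j-1}\cdots W_2\| .$$
Hence $\|W_{>j}\|\,\|W_{<j}\|\le C|w|\ell$ for $j\ge2$. The same bound holds for $j=1$, because $\|W_{>1}\|\le\|W_{>2}\|\,\|W_2\|$. Therefore $\Delta L=\operatorname{tr}\Gamma\le C|w|^2\ell^2$.

For small $\delta$ this implies $\|\Gamma\|\le\ell/(2n)$. Since $H$ is traceless, $\lambda_{\min}(H)\le-\ell/n$. Finally, $\|\nabla^2R\|\le C\mu$. ∎

**Step 4: the contraction due to $L$ is finite.** Put
$$I_j=\int_{2^j}^{2^{j+1}}\ell(w(t))^2\,dt .$$
We show that $\sup_jI_j<\infty$ for almost every initial point in $\mathcal A$. Throughout this step, $j$ is large, $\tau=2^j$, and $c_1>0$ is a fixed small constant.

*(a) Few points linger where $\ell$ is large.* For $\tau^{-1/2}\le\omega\le1$ and $\Lambda>0$, let $\mathcal Z(\omega,\Lambda)$ be the set of points $z$ with
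$$|z|\le C\varepsilon_\tau,\qquad\ell(z)\ge\omega/2,\qquad|\varphi_s(z)-z|\le c_1\omega\quad\text{for }0\le s\le\Lambda/\omega .$$
At such points $\mu\le C/\tau$, so Lemma 10 gives $\lambda_{\min}(\nabla^2f)\le-\omega/(8n)$.

Cover $\mathcal Z(\omega,\Lambda)$ by $C\omega^{-n}$ balls of radius $c_1\omega$ centred at its own points. The trajectories in question stay in the doubled balls. The Hessian is locally Lipschitz, so Lemma 2 applies to these balls when $c_1$ is small. Hence
$$\operatorname{vol}\mathcal Z(\omega,\Lambda)\le Ce^{-c\Lambda}.\tag{9}$$

*(b) A large value of $I_j$ forces lingering.* Suppose $I_j\ge2$. The times with $\ell<\tau^{-1/2}$ contribute at most $1$ to $I_j$, and $\ell\le C\varepsilon_\tau\le1$ on $[\tau,2\tau]$. There are at most $j$ values $\omega=2^l\tau^{-1/2}\le C\varepsilon_\tau$ with $l\in\mathbb N_0$. For one of them, the set
$$\{t\in[\tau,2\tau]:\omega\le\ell(w(t))<2\omega\}$$
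has measure at least $I_j/(8j\omega^2)$.

By (6), we can cut $[\tau,2\tau]$ into at most $C\varepsilon_\tau/\omega$ intervals, on each of which the path has length at most $c_1\omega$. One of these intervals meets the above set in measure at least $cI_j/(j\varepsilon_\tau\omega)$. This quantity exceeds $2$ for large $j$. Since $\ell$ is Lipschitz and $c_1$ is small, $\ell\ge\omega/2$ on the whole interval. An integer time $k\le2\tau$ in its first half therefore satisfies
$$w(k)\in\mathcal Z\big(\omega,\ cI_j/(j\varepsilon_\tau)\big).\tag{10}$$

*(c) Borel–Cantelli.* For an integer $i\ge2$, let $\mathcal A_{j,i}\subset\mathcal A$ be the set of initial points for which
$$I_j=\max_{l\le j}I_l\in[i,i+1).$$
Liouville's formula reads
$$\det D\varphi_t=\exp\Big(-\int_0^t\Delta L-(n+2\beta-2)\int_0^t\mu\Big).\tag{11}$$
On $\mathcal A_{j,i}$, Lemma 10 gives
$$\int_0^{2\tau}\Delta L\le C+C\sum_{l\le j}\varepsilon_{2^l}^2I_l\le Ci .$$
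With (7), it follows that $\det D\varphi_k\ge\tau^{-C}e^{-Ci}$ on $\mathcal A_{j,i}$ for all $k\le2\tau$. Combine this with (9) and (10), and sum over the possible $k$ and $\omega$:
$$\operatorname{vol}\mathcal A_{j,i}\le\tau^C\exp\Big(Ci-\frac{c\,i}{j\varepsilon_\tau}\Big).$$
Since $1/(j\varepsilon_{2^j})$ grows exponentially in $j$, these bounds are summable over $i\ge2$ and all large $j$. An initial point with unbounded $(I_j)$ lies in $\mathcal A_{j,i}$ for infinitely many $j$. Such points form a null set.

By Lemma 10, $\int_0^\infty\Delta L<\infty$ almost everywhere on $\mathcal A$. From (7) and (11), almost every $w\in\mathcal A$ therefore has a constant $c_w>0$ with
$$\det D\varphi_t(w)\ge c_w\,\varepsilon_t^{\,n+2\beta-2}=c_w\,\varepsilon_t^n/t\qquad(t\ge1).\tag{12}$$

**Step 5: packing.** Suppose $\operatorname{vol}\mathcal A>0$. Then there are $c_0>0$ and a set $\mathcal A'\subset\mathcal A$ of positive volume on which $|w|\ge c_0$ and $c_w\ge c_0$. By Step 1, there is $t_0$ such that all trajectories from $\mathcal A$ have norm less than $c_0$ from time $t_0$ on. Since the flow maps are injective, the sets $\varphi_{kt_0}(\mathcal A')$, $k\in\mathbb N$, are pairwise disjoint.

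For large $\tau$, at least $\tau/(2t_0)$ of them have $kt_0\in[\tau,2\tau]$. By (12), their union has volume at least $c\,\varepsilon_\tau^n$. By (6), this union lies in
$$\varepsilon_\tau\cdot\{y:\ |y|\le C,\ |h(y)|\le C\varepsilon_\tau^\nu\}.$$
The last set has volume $o(\varepsilon_\tau^n)$, because $h$ is a non-zero polynomial. This is a contradiction. ∎

### 5.3. Proof of Theorem 8

Each SGD step is a polynomial map whose derivative at $0$ is the identity. Its Jacobian is thus non-zero almost everywhere, and preimages of null sets are null. By Fubini's theorem, in parts (1) and (2) it suffices to fix a typical batch sequence and to show that the bad values of $w_{k_0}$ form a null set for all large $k_0$.

We remove the noise by a standard change of variables. Put
$$\Xi_k=\sum_{l\ge k}\eta_l\,(\nabla f_{S_l}-\nabla f).$$
The summands are independent, centred, and lie in a finite-dimensional space of polynomial vector fields. So the series converges almost surely, and $\|\Xi_k\|\to0$. For $\eta_k=c/(k+1)$, Hoeffding's inequality and the Borel–Cantelli lemma give $\|\Xi_k\|=O(k^{-1/3})$ almost surely.

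Set $y_k=w_k-\Xi_k(w_k)$. For large $k$ this change of variables is $C^1$-close to the identity on a neighbourhood of $\mathbb B$. We have
$$y_{k+1}=y_k-\eta_k\nabla f(w_k)+\Xi_{k+1}(w_k)-\Xi_{k+1}(w_{k+1}).$$
Hence, on that neighbourhood,
$$y_{k+1}=y_k-\eta_k\nabla f(y_k)+\eta_kr_k(y_k),\qquad\|r_k\|_{C^1}\le C(\|\Xi_k\|+\|\Xi_{k+1}\|).\tag{13}$$

**Part (1).** Let $z$ be a strict saddle, and take $M$, $E_\pm$, $\alpha$ and $g$ as in the appendix. Consider two solutions of (13) that stay in a small ball around $z$ from a large time $k_0$ on. Their difference $v_k$ satisfies
$$|v_{k+1}-(I+\eta_kM)v_k|\le\tfrac g8\eta_k|v_k| .$$
If $|v_k^+|\ge|v_k^-|$, then
$$|v_{k+1}^+|\ge\big(1+\eta_k(\alpha+\tfrac{3g}4)\big)|v_k^+|,\qquad|v_{k+1}^-|\le\big(1+\eta_k(\alpha+\tfrac g4)\big)|v_k^+| .$$
Since $\sum\eta_k=\infty$, a non-zero difference in $E_+$ would grow without bound. So each translate of $E_+$ contains at most one such starting point $y_{k_0}$, and these points form a null set.

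The interiors of countably many such balls cover all strict saddles. The remaining assertions follow from Theorems 1 and 5.

**Part (2).** Let $t_k=\sum_{l<k}\eta_l=c\log k+O(1)$. There is $\vartheta>0$ with
$$\|\Xi_k\|+\eta_k=O(e^{-5\vartheta t_k}).$$
Since $e=O(|w|^3)$, multiplying $e$ by a cutoff function gives a smooth, compactly supported $\bar e$ that equals $e$ near $0$ and has $\|\nabla^2\bar e\|\le\vartheta$ everywhere. By Gronwall's inequality, its gradient flow $\bar\varphi_t$ satisfies
$$\|D\bar\varphi_t\|\le e^{\vartheta|t|},\qquad\|D^2\bar\varphi_t\|\le Ce^{2\vartheta|t|}\qquad(t\in\mathbb R).$$
The basin of $0$ under $\bar\varphi$ is null, by Theorem 7.

Cut off the remainder in (13) in the same way. Solutions that stay near $0$ from time $k_0$ on then satisfy
$$y_{k+1}=\bar\varphi_{\eta_k}(y_k)+\eta_k\bar r_k(y_k),\qquad\|\bar r_k\|_{C^1(\mathbb R^n)}\le Ce^{-5\vartheta t_k}.$$
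Put $z_k=\bar\varphi_{-t_k}(y_k)$. Then $z_{k+1}=z_k+\eta_k\phi_k(z_k)$, where
$$\phi_k(z)=\int_0^1D\bar\varphi_{-t_{k+1}}\Big(\bar\varphi_{t_{k+1}}(z)+s\eta_k\bar r_k(\bar\varphi_{t_k}(z))\Big)\,\bar r_k(\bar\varphi_{t_k}(z))\,ds .$$
The bounds above give $|\phi_k|\le Ce^{-4\vartheta t_k}$ and $\operatorname{Lip}\phi_k\le Ce^{-2\vartheta t_k}$. Both are summable against $\eta_k$.

So $z_k$ converges to a limit $z_\infty$. For large $k_0$, the map $z_{k_0}\mapsto z_\infty$ differs from the identity by a $\frac12$-Lipschitz map, and is therefore bi-Lipschitz. Moreover,
$$|y_k-\bar\varphi_{t_k}(z_\infty)|\le e^{\vartheta t_k}|z_k-z_\infty|\le Ce^{-3\vartheta t_k}.$$
If $w_k\to0$, then $y_k\to0$, and $z_\infty$ lies in the basin of $0$ under $\bar\varphi$. This confines $w_{k_0}$ to a null set.

**Part (3).** Let $w_0$ lie outside the null set of Theorem 7. If $e(\varphi_t(w_0))\ge0$ for all $t$, then (1) would force $\varphi_t(w_0)\to0$. So $e(\varphi_{t_*}(w_0))=-3\delta<0$ for some $t_*$ and $\delta$.

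Put $s=\sum\eta_k^2$, which we may assume to be small. Let $k_*$ be the first index with $\sum_{l<k_*}\eta_l\ge t_*$. The inequalities of Doob and Gronwall give
$$\mathbb E|w_{k_*}-\varphi_{t_*}(w_0)|^2\le Cs .$$
Hence $e(w_{k_*})\le-2\delta$ with probability at least $1-Cs$. On $\mathbb B$, Taylor's formula gives
$$e(w_{k+1})\le e(w_k)-\eta_k\langle\nabla f,\nabla f_{S_k}-\nabla f\rangle(w_k)+C\eta_k^2 .$$
The middle terms are martingale differences of total variance at most $Cs$. By Doob's inequality, $e(w_k)\le-\delta$ for all $k\ge k_*$ with probability at least $1-Cs$. This excludes $w_k\to0$. ∎

### 5.4. Proof of Corollary 9

The condition $\lambda>\lambda_*$ says that (2) fails for $r=2$. It then fails for all $r\ge2$, since $(a_1+\dots+a_r)/r^N$ decreases in $r$. So every non-zero second-order critical point is a balanced network of rank one.

On such networks $R=\frac\kappa2\|W\|_F^2$. With $J=BK^{-1}\ne0$, this gives
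$$e=\tfrac12\|WK-J\|_F^2-\tfrac12\|J\|_F^2 .$$
Every smooth curve of rank-one matrices lifts locally to a smooth curve of such networks. The first-order conditions therefore give $WK=\sigma uv^T$ for a singular triple $(\sigma,u,v)$ of $J$.

Suppose that $\sigma<\sigma'=\|J\|$, and let $u',v'$ be a top singular pair. Along the curve
$$\sigma\,(u\cos t+u'\sin t)(v\cos t+v'\sin t)^T,$$
the objective changes by $-\sigma(\sigma'-\sigma)\sin^2t$. This contradicts second-order criticality. Hence $WK=[J]_1$ and $e=-\frac12\|J\|^2$.

The function $f$ is coercive and takes values below $f(0)$. Its global minimizers are thus non-zero second-order critical points. All such points have the same value, so all of them are global minimizers.

Gradient trajectories are bounded, and hence converge. Almost none converge to a strict saddle, by Lemma 2 with $s\to\infty$ and a countable cover. Almost none converge to $0$, by Theorem 7. The assertion for SGD follows from parts (1) and (2) of Theorem 8.

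For sharpness, take the labels of Section 5.1. If $\lambda<\lambda_*$, there are local minimizers of ranks one and two. By (4), the second has the larger value if $\kappa>a/(2^{N-1}-2)$. At $\lambda=\lambda_*$ we have $\kappa=\frac N{N-2}2^{1-N}a$, which satisfies this inequality because $2N<2^N$. So slightly below $\lambda_*$ there is a non-global local minimizer. It is Lyapunov stable, so all nearby trajectories miss the global minimum. ∎

## 6. Appendix

**Proof of Lemma 2.** The matrix $M=-\nabla^2f(z)$ has an eigenvalue of size at least $\omega$. Put $g=\omega/n$. One of the $n$ intervals $(\alpha,\alpha+g)$ with $\alpha\in\{0,g,\dots,(n-1)g\}$ contains no eigenvalue of $M$. Let $E_+\ne\{0\}$ and $E_-$ be the spectral subspaces above and below this interval, and write $v=v^++v^-$ accordingly.

The difference $v$ of two trajectories in $\mathcal O$ satisfies $|\dot v-Mv|\le\frac g8|v|$. While $|v^+|\ge|v^-|$, we have
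$$\frac d{dt}|v^+|^2\ge2\big(\alpha+\tfrac{3g}4\big)|v^+|^2,\qquad\frac d{dt}|v^-|^2\le2\big(\alpha+\tfrac g4\big)|v^+|^2 .$$
So this cone is invariant, and within it $|v^+|$ grows at least like $e^{gt/2}$. The set in the lemma therefore meets each translate of $E_+$ in a set of diameter at most $2\varrho e^{-gs/2}$. Fubini's theorem gives the bound. ∎
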